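\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Fixed-Time Flexible Formation among Moving Obstacles: A Radius Threshold for Second-Order Agents with Unconstrained Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents with unknown second-order dynamics in $\bR^3$. They must keep prescribed distances $R_i$ from a moving leader, and a distance $d$ from each other and from up to $m\ge2$ moving obstacles. The fixed-time behavioral scheme of Zhou, Cheng, Sun and Xia bounds the distance to the leader only from below. We show that both tasks can be met with any two-sided accuracy, at all times after any prescribed deadline and from every initial state. The conditions are $R_i>d/\sin(\pi/m)$ for all agents, and $R_i>d\sqrt{2(n+m)}$ for each agent whose radius is within $d$ of another's. If the agents initially have escape routes with a given margin, the transient is also collision-free. The obstacles may overlap and move arbitrarily under a known speed bound. The controller uses the position of the nearest object, a directed graph rooted at the leader, a common clock and unconstrained inputs. Conversely, no controller can sustain a radius below $d/\sin(\pi/m)$. This threshold is therefore exact when the radii are pairwise at least $d$ apart, and for arbitrary radii when $2(n+m)\sin^2(\pi/m)\le1$. For a common radius and all $n,m$, we determine the critical radius within a factor of $7$.
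\end{abstract}

\section{Introduction}
Escort, monitoring and encirclement missions ask a team of vehicles to stay at given distances from a moving reference while other objects pass through the team. Such a formation is called flexible, because each agent may move freely on a sphere around the leader. An agent can thus try to dodge an obstacle without leaving the formation. This paper asks when it can always do so.

The null-space-based behavioral approach \cite{AC} handles competing tasks by ranking them. Zhou, Cheng, Sun and Xia \cite{ZCSX} combined it with fixed-time control \cite{Pol} for uncertain second-order agents among moving obstacles. Their Theorem~1 states that, after a settling time,
\begin{equation}\label{old}
\|x_{i1}-x_i^o\|^2\ge d^2-2\phi_s,\quad
\|x_{i1}-\hat x_{i1}\|^2\ge d_{i0}^2-2\phi_s .
\end{equation}
Here $x_{i1}$ is the position of agent $i$, $x_i^o$ its nearest object, $\hat x_{i1}$ its estimate of the leader, $d_{i0}$ its desired radius and $\phi_s>0$ a tolerance. Their Theorem~2 states that a sliding variable, which measures the tracking error, enters a given ball in finite time.

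These statements leave three things open. The second inequality in \eqref{old} is one-sided, so an agent chased far from its leader still satisfies it. The first says nothing about the transient. Finally, the gain conditions depend on a bound for the initial errors, and the neural approximation of the dynamics is valid on a compact set.

Later work has strengthened parts of this picture. Zheng et al.\ \cite{Zheng} treat time-varying formations in the null-space architecture with fixed-time tracking laws. Purswani et al.\ \cite{PAT} certify inter-agent safety during finite-time tracking of prescribed trajectories. Schaa et al.\ \cite{Schaa} obtain two-sided distance bounds for unknown higher-order agents that start within those bounds. The last two papers do not model external obstacles. On a sphere, there are controllers for collision avoidance between cooperating agents \cite{Ibuki} and for the avoidance of fixed unsafe regions \cite{BD,ST}. We know of no result that decides when a flexible formation can be kept against arbitrarily moving obstacles.

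The difficulty is that several obstacles can form a ring on the sphere and then tighten it. This relates the problem to evasion in mobile sensor networks \cite{AdC}, where the motion of the sensors is given, and to the sweeping of planar domains by a curve \cite{AAR}. It differs from the equal-speed pursuit game on spheres \cite{IMW}, since our agents may outrun the obstacles. Our guiding idea is the \emph{haven} of Seymour and Thomas \cite{SeyT}: a choice of one free region for each position of the pursuers, made so that the region only shrinks when they occupy more space. The contributions are as follows.

(1) We construct a haven for $m$ spherical caps of any angular radius below $\pi/m$, together with an area estimate that makes room for a team (Lemma~\ref{haven}).

(2) Under the radius condition \eqref{cond} below, we design a distributed controller that keeps the formation with two-sided accuracy and avoids all objects at every time after a prescribed deadline (Theorems~\ref{kin} and~\ref{main}). Neither the deadline nor the accuracy depends on the initial state or the unknown dynamics. If the agents start with escape routes, safety holds from time zero.

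(3) We prove that no controller can sustain a radius below $d/\sin(\pi/m)$ (Theorem~\ref{lower}). This gives a necessary and sufficient condition when the radii are pairwise at least $d$ apart or $2(n+m)\sin^2(\pi/m)\le1$ (Corollary~\ref{cor}).

As in \cite{ZCSX}, the inputs are unconstrained and speed bounds for the leader and the obstacles are known. Unlike \cite{ZCSX}, we need neither obstacle velocities nor an undirected graph, but we do need synchronized clocks and the numbers $n$ and $m$. Our controller commands very fast motion. Its purpose is to establish what is achievable.

Section~\ref{s2} gives the preliminaries and the problem. Section~\ref{s3} designs the desired motion, and Section~\ref{s4} the tracking law. Section~\ref{s5} treats sharpness, and Section~\ref{s6} concludes. The longer proofs are in the Appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $B(y,r)$ is a closed ball in $\bR^3$, $\Sigma(\varrho):=\{x:\|x\|=\varrho\}$ and $\bS:=\Sigma(1)$. We write $a_+:=\max\{a,0\}$ and $\csc:=1/\sin$. Families of points or sets may contain repetitions.

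\section{Preliminaries and Problem Formulation}\label{s2}
\subsection{Curves and Caps on the Sphere}
A \emph{cap} is a closed geodesic disc in $\bS$ of radius $\theta\in[0,\pi/2)$. It is geodesically convex and has area $2\pi(1-\cos\theta)$.

For a closed curve $\gamma$ in $\bS$ and $p,q\notin\gamma$, let $w(\gamma;p,q)$ be the winding number of $\gamma$ about $p$ in the oriented plane $\bS\setminus\{q\}$, with $w(\gamma;p,p):=0$. It satisfies $w(\gamma;p,q)+w(\gamma;q,z)=w(\gamma;p,z)$. It is constant under continuous deformations of $\gamma,p,q$ that keep $p$ and $q$ off $\gamma$.

Call $\gamma$ \emph{short} if its length is less than $2\pi$. A short curve contains no antipodal pair, so the connected set $-\gamma$ is disjoint from it. Hence
\[
w_\gamma(p):=w(\gamma;p,-x),\qquad x\in\gamma,
\]
does not depend on $x$. It is constant under deformations through short curves that avoid $p$. We use two published results.

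\begin{lemma}\label{cited}
(a) \cite{Eil} If $\log z$ has a continuous branch on a compact set $K\subset\mathbb C\setminus\{0\}$, then $K$ does not separate $0$ from $\infty$.

(b) \cite{BS} A measurable subset of $\bS$ of geodesic diameter at most $\ell<\pi$ has area at most $2\pi(1-\cos(\ell/2))$.
\end{lemma}

\subsection{Problem Formulation}
The agents $i=1,\dots,n$ obey
\begin{equation}\label{agent}
\dot x_{i1}=x_{i2},\qquad \dot x_{i2}=u_i+f_i(x_{i1},x_{i2},t),
\end{equation}
with $x_{i1},x_{i2},u_i\in\bR^3$. The unknown function $f_i$ collects the model uncertainty and the disturbance. The virtual leader is at $x_o(t)$, and there are at most $m$ point obstacles, where $m\ge2$. An \emph{object} is an agent or an obstacle. We write $\Delta_i(t)$ for the distance from agent $i$ to the nearest other object, and $d>0$ for the safety distance.

\begin{assumption}\label{a1}
Each $f_i$ is continuous in the state, measurable in $t$, and bounded on bounded sets. No bound is known. Solutions are understood in the sense of Carath\'eodory.
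\end{assumption}

\begin{assumption}\label{a2}
The trajectories of the leader and the obstacles are Lipschitz with a known constant $v>0$. They are otherwise arbitrary. In particular, obstacles may meet.
\end{assumption}

\begin{assumption}\label{a3}
Every agent is reachable from the leader in a fixed directed communication graph, whose message rate may be chosen in the design. Each agent knows its state, its index, the common time and the design constants. Whenever $\Delta_i<3d$, it senses the position of one nearest object, but not the identity or type of that object.
\end{assumption}

Number the agents so that the desired radii satisfy $0<R_1\le\dots\le R_n$. For an accuracy $\eps>0$, the two tasks are
\begin{equation}\label{goal}
\Delta_i(t)\ge d,\qquad \bigl|\,\|x_{i1}(t)-x_o(t)\|-R_i\bigr|\le\eps .
\end{equation}

\begin{definition}
The radii are \textbf{sustainable} if, for every $\eps>0$, there are a causal controller and a time $T$ such that \eqref{goal} holds for all $i$ and all $t\ge T$, for every initial state and all data satisfying Assumptions~\ref{a1}--\ref{a3}.
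\end{definition}

Agent $i$ is \emph{solitary} if $|R_i-R_j|>d$ for all $j\ne i$, and \emph{crowded} otherwise. Our sufficient condition is
\begin{equation}\label{cond}
\begin{aligned}
R_i&>d\csc(\pi/m)&&\text{for all }i,\\
R_i&>d\sqrt{2(n+m)}&&\text{for all crowded }i .
\end{aligned}
\end{equation}

Safety during the transient needs a condition on the initial positions, because obstacles that already surround an agent can close in on it.

\begin{definition}\label{open}
The initial positions are \textbf{$\eps$-open} if the agents can be ordered so that each has a path from its initial position to infinity that stays at distance at least $d+\eps$ from the initial positions of the obstacles and of the later agents.
\end{definition}

The order and the paths need not be known. The condition holds, for example, if all objects are pairwise more than $2(d+\eps)$ apart. It also holds if the agents are pairwise at least $d+\eps$ apart and every obstacle lies at least $d+\eps$ below every agent: the agents leave upward, highest first.

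\section{Fixed-Time Behavioral Control Design}\label{s3}
Assume \eqref{cond}, and fix a deadline $T>0$ and an accuracy $\eps>0$. We construct desired positions $x_{id}(t)$ from two behaviors. Collision avoidance has the higher priority and determines where an agent may go. The cooperative behavior selects a destination within that region. Throughout this section we suppose that
\begin{equation}\label{tube}
\|x_{i1}(t)-x_{id}(t)\|\le\delta\quad\text{for all $i$ and $t\ge0$},
\end{equation}
with $\delta$ as defined next. Section~\ref{s4} enforces this bound.

\subsection{Schedule and Leader Estimator}
Write $r_k:=d+k\eta$. By \eqref{cond}, we can choose $\eta>0$ so small that
\begin{equation}\label{eta}
\begin{aligned}
&7\eta\le\eps,\qquad 2r_7<3d,\qquad R_1>r_7\csc(\pi/m),\\
&R_i>r_7\sqrt{2(n+m)}\quad\text{for crowded }i,\\
&|R_i-R_j|>r_7\quad\text{for solitary $i$ and all $j\ne i$}.
\end{aligned}
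\end{equation}
Set
\[
\delta:=\frac{\eta}{12},\qquad \tau:=\frac{\min\{T,\delta/(3v)\}}{n+3}.
\]
\emph{Round} $k\ge0$ is the interval $[k\tau,(k+1)\tau]$. It consists of $n$ equal \emph{slots}, and the $i$th slot belongs to agent $i$.

The sample $y_k:=x_o(k\tau)$ is relayed through the graph at one hop per slot. All agents therefore hold it by time $(k+1)\tau$. Let $\chi(s):=10s^3-15s^4+6s^5$. Define $\hat x(t):=y_0$ on $[0,2\tau]$, and
\[
\hat x(t):=y_{k-2}+\chi(t/\tau-k)\,(y_{k-1}-y_{k-2})
\]
in round $k\ge2$. From time $\tau$ on, all agents know this same $C^2$ function. The \emph{frame position} of a point $x$ at time $t$ is $x-\hat x(t)$.

\begin{lemma}\label{est}
For all $t\ge0$, $\|\hat x(t)-x_o(t)\|\le\delta$. The frame position of an obstacle changes by at most $\delta$ during any interval of length $(n+3)\tau$.
\end{lemma}
\begin{proof}
The estimate is a convex combination of samples of age at most $3\tau$, so its error is at most $3v\tau$. Since $0\le\chi'\le2$ on $[0,1]$, its speed is at most $2v$. Obstacles thus have frame speed at most $3v$, and $3v(n+3)\tau\le\delta$.
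\end{proof}

Round $0$ is used for braking:
\begin{equation}\label{brake}
x_{id}(t):=x_{i1}(0)+t\,(1-t/t_i)_+^3\,x_{i2}(0),
\end{equation}
where $t_i:=\min\{\tau,\delta/(1+\|x_{i2}(0)\|)\}$. This curve matches the initial position and velocity and stays within $\delta$ of $x_{i1}(0)$. For $t\ge\tau$ we put
\[
x_{id}(t):=\hat x(t)+\xi_i(t),\qquad \xi_i(\tau):=x_{i1}(0)-y_0 ,
\]
and $\xi_i$ changes only during the slots of agent $i$. In the rest of the design, all points are frame positions.

\subsection{Collision Avoidance Behavior}
Consider a slot of agent $i$ that starts with $\xi_i=p$. Let $Y$ be the family of the obstacle positions at the start of the slot and the points $\xi_j$, $j\ne i$. It has at most $N:=n+m-1$ members. By \eqref{tube} and Lemma~\ref{est}, every other object stays within $\delta$ of its member of $Y$ throughout the slot. Put
\[
D(x):=\min\{3d,\dist(x,Y)\}.
\]

The agent does not know $Y$. It learns what it needs by a \emph{survey} of a set $X\ni p$, which is a ball or a sphere. Let $Z$ consist of $p$ and a fixed finite subset of $X$ that comes within $\delta$ of every point of $X$. Two points of $Z$ are neighbors if they are at most $3\delta$ apart. Both distances are measured along $X$. A \emph{step} moves $\xi_i$ along a shortest path in $X$, with time profile $\chi$, in time $\tau/(n(3|Z|+1))$. Thus $x_{id}$ is $C^2$.

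The agent starts with an empty list $\hat Y$. On first visiting a point $z\in Z$, beginning with $p$, it does the following.
\begin{enumerate}
\item It reads $\mu(z):=\min\{3d,\Delta_i\}$.
\item If it senses an object farther than $2\delta$ from all entries of $\hat Y$, it appends the position of that object to $\hat Y$.
\item It \emph{accepts} $z$ if $\mu(z)>d+8\delta$.
\end{enumerate}
It runs a depth-first search that continues only from accepted points and steps straight back from the others. The search returns to $p$ within $2|Z|$ steps. For the final list, put
\[
\hat D(x):=\min\{3d,\dist(x,\hat Y)\}.
\]
Let $U$ be the path component of $\{x\in X:\hat D(x)>r_1\}$ that contains $p$, with $U:=\emptyset$ if $\hat D(p)\le r_1$. We also use a \emph{forced} survey, in which every point is accepted and $U:=X$.

\begin{lemma}\label{survey}
Under \eqref{tube}, every survey has the following properties.

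(a) The entries of $\hat Y$ lie within $\delta$ of pairwise different members of $Y$. In particular, $\hat D\ge D-\eta$ everywhere.

(b) $D\ge\hat D-\eta$ on $U$.

(c) Before the slot ends, the agent can move to any point of $U$ through accepted points and a last step of length at most $\delta$.

(d) If the survey is not forced, then $\Delta_i>d$ at all times of the slot at which $\xi_i\ne p$, including during and after the move in (c).
\end{lemma}

\subsection{Cooperative Behavior}
A point of the formation sphere may be far from all obstacles and still be a bad destination, because a ring may be about to close around it. We now describe the good points.

Let $\cC$ be a finite family of caps in $\bS$. A \emph{fence} of $\cC$ is a short closed geodesic polygon with at least three sides, possibly degenerate, whose sides lie in pairwise different members of $\cC$. The \emph{exterior} of $\cC$ is
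\[
E(\cC):=\Bigl\{p\in\bS\setminus\textstyle\bigcup\cC:\ w_\gamma(p)=0\text{ for all fences }\gamma\Bigr\}.
\]
The family is \emph{light} if the radii along every cycle of its intersection graph sum to less than $\pi$. We write $\cC\preceq\cC'$ if the members of $\cC$ are contained in pairwise different members of $\cC'$.

\begin{lemma}\label{haven}
(a) $E(\cC)$ is a union of components of $\bS\setminus\bigcup\cC$. If $\cC\preceq\cC'$, then $E(\cC')\subset E(\cC)$, and $\cC$ is light whenever $\cC'$ is. Adding a cap that is disjoint from all members of $\cC$ removes from $E(\cC)$ only the points of that cap.

(b) If $\cC$ is light, any two points of $E(\cC)$ are joined by a path in $E(\cC)$.

(c) Let $\cC$ consist of at most $m$ caps of radius $\alpha<\pi/m$. Then $E(\cC)\ne\emptyset$. Moreover, there is a set $O\subset\bS$ of area greater than $2\pi$ with $O\setminus\bigcup\cC\subset E(\cC)$.
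\end{lemma}

We transfer these notions to $\Sigma(R_i)$ by scaling, so cap radii are angles and areas are solid angles. For a family $Y$ of points and $r<R_i$, let $\cC_i(Y,r)$ be the family of nonempty sets $\Sigma(R_i)\cap B(y,r)$, $y\in Y$. These are caps of radius at most $\arcsin(r/R_i)$; see \eqref{shadow} in the Appendix. Put $E_i(Y,r):=E(\cC_i(Y,r))$.

After a survey of a set $X\supset\Sigma(R_i)$, a \emph{station} of agent $i$ is a point $g$ such that
\begin{equation}\label{station}
g\in U\cap E_i(\hat Y,r_4),\quad\text{and}\quad \hat D(g)>2r_6\ \text{ if $i$ is crowded}.
\end{equation}
This test uses only the agent's own list. Its second part keeps the cap of a resting agent disjoint from all other caps. Such a cap belongs to no fence, which is why the first line of \eqref{cond} does not involve $n$.

\subsection{Merged Desired Motion}
Each agent is successively \emph{initial}, \emph{waiting} and \emph{placed}. Let
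\[
\varrho_{ik}:=\max\{\|\xi_i(\tau)\|,R_n\}+3d+6dk,\quad k=0,\dots,N,
\]
and $X_i:=B(0,\varrho_{iN})$. In its slot, agent $i$ follows these rules.

\begin{enumerate}
\item \emph{Leaving} (rounds $1,\dots,n+1$). An initial agent surveys $X_i$, using a forced survey in round $n+1$. If some $\Sigma(\varrho_{ik})$ lies in $U$ and has $\hat D>2r_6$ throughout, the agent moves to a point of it and becomes waiting. This sphere is its \emph{holding sphere}.
\item \emph{Entering} (round $n+2$). A waiting agent surveys $X_i$, moves to a station and becomes placed.
\item \emph{Keeping} (all later rounds). A placed agent surveys $\Sigma(R_i)$ and moves to a station.
\end{enumerate}
Choices are made by any fixed rule. An agent that finds no destination ends the slot at $p$, and an agent to which no rule applies stays at $p$.

\begin{theorem}\label{kin}
Suppose that Assumptions~\ref{a2} and~\ref{a3}, condition \eqref{cond} and the bound \eqref{tube} hold. Then, for every initial state,
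\[
\Delta_i(t)>d\quad\text{and}\quad\|x_{id}(t)-\hat x(t)\|=R_i
\]
for all $i$ and all $t\ge T$. If the initial positions are $\eps$-open, then $\Delta_i(t)>d$ for all $i$ and all $t\ge0$.
\end{theorem}

\begin{remark}
For agents that follow the desired motion exactly, this is \eqref{old} with $\phi_s=0$ and with equality in the formation task. If the requested radii $d_{i0}$ violate \eqref{cond}, one can apply the theorem to larger radii $R_i\ge d_{i0}$ that satisfy it. The one-sided conclusion \eqref{old} is thus recovered for all values of $d$, $d_{i0}$, $n$ and $m$.
\end{remark}

\section{Robust Tracking Control Design}\label{s4}
Define the tracking errors and the sliding variable by
\[
\tilde x_{i1}:=x_{i1}-x_{id},\quad \tilde x_{i2}:=x_{i2}-\dot x_{id},\quad \cS_i:=\tilde x_{i2}+\tilde x_{i1}.
\]
All three vanish at $t=0$ by \eqref{brake}, so there is no reaching phase. On the domain $\|\cS_i\|<\delta$ we apply
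\begin{equation}\label{u}
u_i=\ddot x_{id}-\tilde x_{i2}-\frac{\cS_i}{\delta-\|\cS_i\|}.
\end{equation}
The last term is the funnel feedback of Ilchmann, Ryan and Sangwin \cite{IRS}, and its analysis is standard. Combined with Theorem~\ref{kin}, it gives our main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} and condition \eqref{cond} hold, and let $T,\eps>0$ be arbitrary. Apply \eqref{u} to \eqref{agent}, with the desired motion of Section~\ref{s3}. For every initial state a solution exists, and every maximal solution is defined on $[0,\infty)$ and has the following properties for all $i$.

(a) For all $t\ge T$,
\[
\Delta_i(t)>d\quad\text{and}\quad\bigl|\,\|x_{i1}(t)-x_o(t)\|-R_i\bigr|\le\eps .
\]

(b) If the initial positions are $\eps$-open, then $\Delta_i(t)>d$ for all $t\ge0$, whatever the initial velocities.

(c) $\|\cS_i(t)\|<\delta<\eps$ for all $t\ge0$.

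(d) The input $u_i$ is bounded on bounded intervals. It is bounded on $[0,\infty)$ if, for every $c>0$, $f_i$ is bounded on $\{\|x_{i2}\|\le c\}$ uniformly in $x_{i1}$ and $t$.
\end{theorem}

\begin{remark}
A survey of $\Sigma(R_i)$ takes $O((R_i/\delta)^2)$ steps. The desired speed after time $T$ is therefore $O(nR_i^2/(\delta\tau))$, which is independent of the initial state but large. Remark~\ref{patrol} shows that with short-range sensing some patrolling is in general unavoidable.
\end{remark}

\section{Sharpness of the Radius Condition}\label{s5}
The first line of \eqref{cond} cannot be lowered by better sensing or more control authority. The obstruction is the familiar sweep of a sphere by its circles of latitude.

\begin{theorem}\label{lower}
Let $m\ge2$, $v>0$ and $0<R_i<d\csc(\pi/m)$, and let
\[
0<\eps<\min\{R_i,\ d-R_i\sin(\pi/m)\}.
\]
For a leader at rest, there are $m$ smooth periodic obstacle trajectories of speed at most $v$ such that every continuous motion of agent $i$ violates \eqref{goal} in every period.
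\end{theorem}
\begin{proof}
Put the leader at the origin, and write $R=R_i$ and $c=\cos(\pi/m)$. For $k=1,\dots,m$, place an obstacle at
\begin{equation}\label{ring}
R\Bigl(c\sin\varphi\cos\tfrac{2\pi k}{m},\ c\sin\varphi\sin\tfrac{2\pi k}{m},\ \cos\varphi\Bigr),
\end{equation}
where $\varphi(t):=\frac\pi2(1-\cos\omega t)$ and $\omega:=2v/(\pi R)$. The speeds are at most $v$.

A point of $\Sigma(R)$ with polar angle $\varphi$ has longitude within $\pi/m$ of some $2\pi k/m$. Its squared distance to that obstacle is at most
\[
R^2\sin^2\varphi\,(1+c^2-2c^2)=R^2\sin^2\varphi\,\sin^2(\pi/m).
\]
Suppose the second inequality in \eqref{goal} holds during a period. Then $x_{i1}\ne0$, so the polar angle of $x_{i1}$ is continuous with values in $[0,\pi]$. Since $\varphi$ takes both values $0$ and $\pi$, the two angles agree at some time. At that time $\Delta_i\le R\sin(\pi/m)+\eps<d$.
\end{proof}

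\begin{corollary}\label{cor}
Let $n\ge1$ and $m\ge2$.

(a) Suppose that the radii are pairwise at least $d$ apart, or that $2(n+m)\sin^2(\pi/m)\le1$. Then the radii are sustainable if and only if
\[
\min_iR_i\ge d\csc(\pi/m).
\]

(b) A common radius $R$ is sustainable if
\[
R\ge d\max\bigl\{\csc(\pi/m),\sqrt{2(n+m)}\bigr\},
\]
and only if $R\ge d\max\{\csc(\pi/m),\sqrt n/4\}$. The ratio of these bounds is less than $7$.

In both sufficiency statements, $T>0$ can be prescribed arbitrarily.
\end{corollary}

For example, with $m=100$ obstacles, the smallest sustainable common radius is exactly $d\csc(\pi/100)\approx31.84\,d$ for every team of at most $406$ agents.

\begin{remark}\label{patrol}
Let $m\ge13$ and $R\ge4d$, and let a single agent rest at the north pole of $\Sigma(R)$. Choose $\varphi_0\le\pi/2$ with $R\sin\varphi_0=4d$. While $\varphi$ decreases from $\pi$ to $\varphi_0$, the obstacles \eqref{ring} stay at distance at least $2cR\sin(\varphi/2)\ge4cd>3d$ from the agent, so they are not sensed. For $\varphi\le\varphi_0$, the whole circle of latitude is within $4d\sin(\pi/m)<d$ of them. Hence an agent that rests until it senses something can be trapped, however large $R$ is.
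\end{remark}

\section{Conclusions}\label{s6}
Under \eqref{cond}, agents with unconstrained inputs can reach a flexible formation by a prescribed time and keep it while obstacles pass through it. Radii below $d\csc(\pi/m)$ cannot be sustained. The threshold is exact in the two regimes of Corollary~\ref{cor}(a). For a common radius outside those regimes, we have determined the critical value only within a constant factor. Its exact value, and the threshold under speed or acceleration limits, are not settled here.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{survey}}
Every report of an object lies within $\delta$ of its member of $Y$. Two reports of the same object are thus at most $2\delta$ apart, and at most one of them is listed. This proves (a).

When $\xi_i=z$, the agent is within $\delta$ of $z$. Any object it senses there is within $2\delta$ of an entry of the final list. Hence every visited point satisfies
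\begin{equation}\label{read}
|\mu(z)-D(z)|\le2\delta,\qquad \hat D(z)\le\mu(z)+3\delta .
\end{equation}

We claim that every $x\in U$ is within $\delta$ of an accepted point. Take a path in $U$ from $p$ to $x$, and points on it with consecutive distances at most $\delta$. Choose $z_0=p,z_1,\dots,z_\ell\in Z$ within $\delta$ of these points. Consecutive $z_k$ are equal or neighbors, so $z_{k+1}$ is visited if $z_k$ is accepted. In a forced survey this proves the claim. Otherwise,
\[
\hat D(z_k)>r_1-\delta=d+11\delta,
\]
so \eqref{read} shows that $z_k$ is accepted if it is visited. The claim follows by induction on $k$.

For $x\in U$ and such an accepted point $z$, \eqref{read} gives
\[
\hat D(x)\le\mu(z)+4\delta\le D(z)+6\delta\le D(x)+7\delta,
\]
which proves (b). The search tree leads from $p$ to $z$ through accepted points in at most $|Z|$ steps. The slot therefore needs at most $3|Z|+1$ steps, which proves (c).

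In an unforced survey, whenever $\xi_i\ne p$, the point $\xi_i$ is within $3\delta$ of an accepted point $z$. By \eqref{read}, $D(z)>d+6\delta$. Thus $\Delta_i\ge D(\xi_i)-2\delta>d$, which proves (d).\hfill$\square$

\subsection{Proof of Lemma~\ref{haven}}
All distances in this proof are geodesic.

\textbf{Part (a).} Every fence $\gamma$ lies in $\bigcup\cC$, so $w_\gamma$ is constant on each component of the complement. If $\cC\preceq\cC'$, every fence of $\cC$ is a fence of $\cC'$. Also, every cycle of the intersection graph of $\cC$ gives a cycle for $\cC'$ with radii at least as large. Finally, consecutive sides of a fence lie in different caps that intersect, so an isolated cap contains no side of a fence.

\textbf{Part (b).} Let $p\ne q$ be points of $E(\cC)$. Identify $\bS$ with the Riemann sphere by a M\"obius map that sends $p$ to $0$ and $q$ to $\infty$. Each cap $C_k$ is simply connected and misses both points, so it carries a continuous branch $L_k$ of $\log z$. A nonempty intersection $C_j\cap C_k$ is convex. On it, $L_j-L_k$ is therefore a constant in $2\pi\mathrm i\mathbb Z$.

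Take a cycle of the intersection graph, and choose a point in each intersection of consecutive caps. The polygon $\gamma$ through these points has one side in each cap, of length at most twice the radius of that cap. Since $\cC$ is light, $\gamma$ is a fence. The sum of the constants $L_j-L_k$ around the cycle equals, up to sign,
\[
2\pi\mathrm i\,w(\gamma;p,q)=2\pi\mathrm i\,\bigl(w_\gamma(p)-w_\gamma(q)\bigr)=0 .
\]
Shift the branches by elements of $2\pi\mathrm i\mathbb Z$ so that they agree along a spanning forest of the graph. Since all cycle sums vanish, they then agree on every intersection. They define a continuous logarithm on $\bigcup\cC$.

By Lemma~\ref{cited}(a), $p$ and $q$ lie in one component of $\bS\setminus\bigcup\cC$. This component is open, hence path connected, and it lies in $E(\cC)$ by part (a).

\textbf{Part (c).} Let $G$ be the intersection graph. Draw each edge as the shortest arc between the two centers, which has length at most $2\alpha$. By a block we mean a maximal $2$-connected subgraph with at least three vertices. We use three standard facts \cite{Die}. Every cycle lies in a block. Any two edges of a block lie on a common cycle. The vertex numbers $k_b$ of the blocks satisfy
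\begin{equation}\label{blocks}
\textstyle\sum_b(k_b-1)\le m-1 .
\end{equation}

\emph{Step 1: filling a block.} Let $\Gamma$ be the drawing of a block with $k$ vertices. Any two points of $\Gamma$ lie on a closed curve of length at most $2k\alpha$. Hence $\diam\Gamma\le k\alpha<\pi$, and the connected set $-\Gamma$ is disjoint from $\Gamma$. Let $\Omega$ be the component of $\bS\setminus\Gamma$ that contains $-\Gamma$, and let $F:=\bS\setminus\Omega$.

The set $F$ is closed, and $\partial F\subset\Gamma$. It is connected, because it is the union of $\Gamma$ and the other components of $\bS\setminus\Gamma$, whose boundaries lie in $\Gamma$. Since $F$ misses $-\Gamma$, it lies in the component of $\bS\setminus(-\Gamma)$ that contains $\Gamma$. That component is $-\Omega$, so $F\cap(-F)=\emptyset$.

The distance between these disjoint closed sets is attained at boundary points. Using $\dist(x,y)=\pi-\dist(x,-y)$, we obtain
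\begin{align*}
\diam F&=\pi-\dist(F,-F)\\
&\le\pi-\dist(\Gamma,-\Gamma)=\diam\Gamma\le k\alpha .
\end{align*}
By Lemma~\ref{cited}(b) and $\alpha<\pi/m$, the area of $F$ is less than $2\pi h(k)$, where
\[
h(k):=1-\cos\frac{k\pi}{2m}.
\]

\emph{Step 2: the total area.} Let $F_b$ be the filled blocks, and put $O:=\bS\setminus\bigcup_bF_b$. If there is no block, then $O=\bS$. Otherwise $m\ge3$. The function $h$ is convex on $[2,m]$, with $h(m)=1$ and $h(2)\le1/(m-1)$. The last bound is an equality for $m=3$, and for $m\ge4$ it follows from $h(2)\le\pi^2/(2m^2)$. Therefore
\[
h(k)\le\frac{k-1}{m-1}\qquad(2\le k\le m).
\]
By \eqref{blocks}, the sets $F_b$ have total area less than $2\pi$. So $O$ has area greater than $2\pi$.

\emph{Step 3: uncovered points of $O$ are exterior.} Let $p\in O\setminus\bigcup\cC$. Let $\gamma$ be a fence with cyclically indexed vertices $z_j$, whose side $[z_{j-1},z_j]$ lies in the cap $C_j$ with center $c_j$. These caps form a cycle of $G$. Let $\Gamma$ be the drawing of its block, with $\Omega$ as in Step~1.

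We deform $\gamma$ in two stages. First replace each side by $[z_{j-1},y]\cup[y,z_j]$, and slide $y$ from $z_{j-1}$ to $c_j$ along the radius. By the triangle inequality, these two arcs have total length at most
\[
\dist(z_{j-1},c_j)+\dist(c_j,z_j)\le2\alpha .
\]
Then slide each $z_j$ within the convex set $C_j\cap C_{j+1}$ to the midpoint of $[c_j,c_{j+1}]$.

All intermediate curves lie in $\bigcup\cC$ and have length at most $2m\alpha<2\pi$. The final curve $\gamma'$ lies in $\Gamma$. Both $p$ and $-\gamma'$ lie in $\Omega$, so $w_\gamma(p)=w_{\gamma'}(p)=0$. Thus $p\in E(\cC)$.

\emph{Step 4: the exterior is nonempty.} The caps have total area less than $2\pi m\,h(2)$. For $m\ge5$ we have $m\,h(2)\le\pi^2/(2m)<1$, so they do not cover $O$. For $m\le4$ there are three cases.

If $G$ has no cycle, then $O=\bS$. Since $m\,h(2)\le2$, the caps do not cover it.

Suppose a cycle passes through all the centers. Its drawing is short, so by a classical argument it lies in an open hemisphere. Indeed, if $x,y$ bisect its length, every point $z$ on it has $\dist(z,x)+\dist(z,y)<\pi$, and hence $z^\top(x+y)>0$. By convexity, the drawing $\Gamma$ of the only block lies in this hemisphere. The opposite closed hemisphere contains $-\Gamma$ and misses $\Gamma$, so it lies in $\Omega=O$. Its pole is farther than $\pi/2$ from every center and is therefore uncovered.

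In the remaining case, $G$ has four vertices and its only block is a triangle. The caps and the filled block then have total area less than $2\pi(4h(2)+h(3))<2\pi\cdot1.8<4\pi$.\hfill$\square$

\subsection{Proof of Theorem~\ref{kin}}
In each slot, $p,Y,D,\hat Y,\hat D,U$ refer to the agent $i$ that owns it. By Lemma~\ref{survey}(a),
\begin{equation}\label{reach}
\text{every path in $X$ from $p$ with $D>r_2$ lies in $U$.}
\end{equation}

\textbf{(1)} \emph{Holding spheres stay clear.}
We claim that, at every slot boundary up to time $(n+3)\tau$, the holding sphere of a waiting agent $i$ is farther than $2r_5$ from every obstacle and from every $\xi_j$, $j\ne i$.

When the sphere is chosen, $D>2r_6-\eta$ on it by Lemma~\ref{survey}(b). The obstacles then drift by at most $\delta$, and $2r_6-\eta-\delta>2r_5$. Initial agents end their slots where they began. If agent $j$ later chooses a holding sphere, that sphere is farther than $2r_6-\eta$ from $\xi_i$, so the two holding radii differ by more than $2r_5$. Finally, placed agents have norm at most $R_n$, while holding radii are at least $R_n+3d$. This proves the claim.

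The claim lets a path \emph{bypass} the waiting agents other than $i$. Their balls $B(\xi_j,r_3)$ are pairwise disjoint, and $D=r_3$ on their boundaries. Suppose that these balls miss a sphere $\Sigma(\varrho)\subset X_i$. Consider a path in $B(0,\varrho)$ whose endpoints lie outside these balls, and which stays farther than $r_2$ from all members of $Y$ except possibly the waiting agents. For each ball that it meets, replace the part between its first and last visit by an arc on the boundary of the ball. Such a ball lies inside $\Sigma(\varrho)$. The result is a path in $X_i$ with the same endpoints and with $D>r_2$.

\textbf{(2)} \emph{All agents become waiting.}
The $N+1$ radii $\varrho_{ik}$ are spaced $6d$ apart, and $Y$ has at most $N$ members. Hence $D=3d$ on some $\Sigma(\varrho_{ik})$, and there $\hat D\ge3d-\eta>2r_6$. In a forced survey this sphere lies in $U$. So all agents are waiting at the end of round $n+1$.

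Now let the initial positions be $\eps$-open. We show by induction that the first $\ell$ agents in the order of Definition~\ref{open} are waiting after round $\ell$. Suppose that the $\ell$th agent $i$ is still initial at its slot in round $\ell$. Every other initial agent comes later in the order and has its original frame position. The obstacles have drifted by at most $\delta$. The escape path of agent $i$ therefore stays at distance at least $d+\eps-\delta>r_2$ from all these members of $Y$.

Follow the path until it first meets the sphere on which $D=3d$. By part (1), $p$ is farther than $2r_5$ from the waiting agents, so we can bypass them. By \eqref{reach}, the sphere lies in $U$, and agent $i$ becomes waiting. Consequently, no forced survey occurs for $\eps$-open initial positions.

\textbf{(3)} \emph{Stations exist in all later slots.}
We prove the following by induction over the slots, starting with round $n+2$. The owner $i$ finds a station, and every station $g$ satisfies
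\begin{equation}\label{inv}
g\in E_i(Y,r_3),\quad\text{and}\quad D(g)>2r_6-\eta\ \text{ if $i$ is crowded}.
\end{equation}
Assume this for all earlier such slots.

\emph{The family $\cC_i(Y,r_5)$ is light.} By \eqref{inv} and Lemma~\ref{est}, every placed crowded agent is now farther than $2r_5$ from all obstacles and from all other placed crowded agents. For two agents, apply \eqref{inv} to the one that chose its station last.

By \eqref{eta}, another agent contributes a cap to $\cC_i(Y,r_5)$ only if it is placed and both it and agent $i$ are crowded. Every cap due to an agent is therefore disjoint from all other caps of the family.

To bound the remaining caps, let $r<R_i$, $x\in\Sigma(R_i)$ and $y\ne0$. Then
\begin{equation}\label{shadow}
\angle(x,y)>\arcsin\frac r{R_i}\ \Longrightarrow\ \|sx-y\|>r\ \text{ for all }s\ge1 .
\end{equation}
Indeed, the distance from $sx$ to the ray through $y$ is $sR_i\sin\min\{\angle(x,y),\pi/2\}$. For $y=0$ the conclusion holds for every $x$, so such a point can be ignored. By \eqref{shadow} and \eqref{eta}, the at most $m$ obstacle caps have radius at most $\alpha:=\arcsin(r_5/R_i)<\pi/m$. Hence $\cC_i(Y,r_5)$ is light.

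\emph{A candidate point.} We claim that there is $q\in E_i(Y,r_5)$ with two properties. The ray $\{sq:s\ge1\}$ stays farther than $r_5$ from all obstacles and all placed agents $j<i$. Also, $D(q)>2r_7$ if $i$ is crowded.

Let $\cC^*$ consist of the caps of radius $\alpha$ centered in the directions of the obstacles. They contain the obstacle caps of $\cC_i(Y,r_5)$.

If $i$ is solitary, take any $q\in E(\cC^*)$, using Lemma~\ref{haven}(c). There are no agent caps, so $q\in E_i(Y,r_5)$. The ray clears the obstacles by \eqref{shadow}. It clears the placed agents $j<i$ because $R_j<R_i-r_7$.

If $i$ is crowded, let $\beta:=\arcsin(2r_7/R_i)>\alpha$. By \eqref{eta}, $(2r_7/R_i)^2<2/(N+1)<1$. Therefore
\[
\cos^2\beta>\frac{N-1}{N+1}\ge\Bigl(1-\frac1N\Bigr)^2,
\]
so $N(1-\cos\beta)<1$. The caps of radius $\beta$ centered in the directions of all members of $Y$ thus have total area less than $2\pi$. Choose $q$ outside them in the set $O$ that Lemma~\ref{haven}(c) gives for $\cC^*$. Then $q\in E(\cC^*)$, and by \eqref{shadow} its ray stays farther than $2r_7$ from $Y$. The agent caps are isolated and miss $q$, so $q\in E_i(Y,r_5)$ by Lemma~\ref{haven}(a). This proves the claim.

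\emph{The candidate lies in $U$.} In round $n+2$, the agents $j<i$ are placed and the agents $j>i$ are waiting. Go from $p$ along the holding sphere to the ray through $q$, and then down the ray to $q$. By part (1) and the choice of $q$, this path stays farther than $r_5$ from the obstacles and the placed agents. The balls $B(\xi_j,r_3)$, $j>i$, miss both $q$ and the holding sphere. Bypassing them and applying \eqref{reach} gives $q\in U$.

In a later round, $p$ is the station chosen one round earlier. Let $Y_-^{\rm o}$ and $Y^{\rm o}$ be the obstacle parts of the earlier and the present family. By \eqref{inv}, Lemma~\ref{est} and Lemma~\ref{haven}(a),
\[
p\in E_i(Y_-^{\rm o},r_3)\subset E_i(Y^{\rm o},r_2).
\]
The agent caps in $\cC_i(Y,r_2)$ are isolated, and they miss $p$ by the separation of crowded agents. Hence $p\in E_i(Y,r_2)$. Also $q\in E_i(Y,r_2)$, and $\cC_i(Y,r_2)$ is light. Lemma~\ref{haven}(b) gives a path in $\Sigma(R_i)$ from $p$ to $q$ with $D>r_2$. By \eqref{reach}, $q\in U$.

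\emph{Every station satisfies \eqref{inv}.} Lemma~\ref{survey}(a) gives
\[
\cC_i(\hat Y,r_4)\preceq\cC_i(Y,r_5).
\]
So the first family is light, and $q\in E_i(\hat Y,r_4)$. If $i$ is crowded, then $\hat D(q)>2r_7-\eta>2r_6$. Thus $q$ is a station.

Let $g$ be any station. By Lemma~\ref{haven}(b), a path in $E_i(\hat Y,r_4)$ joins $q$ to $g$. On this path $\hat D>r_4$, and it starts in $U$, so it lies in $U$. By Lemma~\ref{survey}(b), $D>r_3$ along it. Hence $g$ and $q$ lie in the same component of the complement of $\bigcup\cC_i(Y,r_3)$ in $\Sigma(R_i)$. Since $q\in E_i(Y,r_3)$, Lemma~\ref{haven}(a) gives $g\in E_i(Y,r_3)$. The second part of \eqref{inv} follows from \eqref{station} and Lemma~\ref{survey}(b). This completes the induction.

\textbf{(4)} \emph{Conclusion.}
At time $(n+3)\tau\le T$ all agents are placed. All later steps of agent $i$ run along $\Sigma(R_i)$, so $\|x_{id}-\hat x\|=R_i$ from then on.

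In a slot without a forced survey, Lemma~\ref{survey}(d) covers every pair that involves the owner while it is away from $p$. Every other pair consists of two resting agents, or of a resting agent and an obstacle.

Each station and each waiting position had $D>r_3$ when it was chosen. It serves as a resting position only within time $(n+3)\tau$ of the start of that slot. It therefore stays farther than $r_3-\delta$ from the obstacles. Two current resting positions, at least one of them chosen in this way, are more than $r_3$ apart, since the earlier one belonged to $Y$ when the later one was chosen. By \eqref{tube}, the corresponding true distances exceed $r_3-2\delta>d$. This proves $\Delta_i>d$ for $t\ge(n+3)\tau$.

For $\eps$-open initial positions there is no forced survey, so it remains to treat round $0$ and agents resting at their initial frame positions. Initially every agent is at least $d+\eps$ from every other object. In the cases at hand, by \eqref{brake}, \eqref{tube} and Lemma~\ref{est}, both objects of the pair are within $2\delta$ of their initial frame positions. Since $4\delta<\eps$, their distance exceeds $d$.\hfill$\square$

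\subsection{Proof of Theorem~\ref{main}}
Whatever the sensor readings, the rules of Section~\ref{s3} produce a $C^2$ desired motion with finitely many steps in each bounded interval. Each step is determined when it begins. Between consecutive decision times, the closed loop is therefore a Carath\'eodory system on the open domain $\{\|\cS_i\|<\delta\text{ for all }i\}$, and it has local solutions. Along any solution,
\[
\dot{\tilde x}_{i1}=-\tilde x_{i1}+\cS_i,\qquad
\dot\cS_i=f_i-\frac{\cS_i}{\delta-\|\cS_i\|}.
\]
Since $\tilde x_{i1}(0)=0$, we have $\|\tilde x_{i1}\|\le\delta$ and $\|\tilde x_{i2}\|\le2\delta$ as long as the solution exists.

On a bounded part of the interval of existence the state is thus bounded, so $\|f_i\|\le M$ there for some $M>0$. Almost everywhere on $\{\cS_i\ne0\}$,
\[
\frac{\mathrm d}{\mathrm dt}\|\cS_i\|\le M-\frac{\|\cS_i\|}{\delta-\|\cS_i\|}.
\]
With $\cS_i(0)=0$, this gives
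\begin{equation}\label{ub}
\|\cS_i\|\le\frac{M\delta}{1+M},\qquad \|u_i\|\le\|\ddot x_{id}\|+2\delta+M .
\end{equation}
On bounded intervals the solution therefore stays in a compact subset of the domain, and it extends to $[0,\infty)$. This proves (c) and \eqref{tube}.

Theorem~\ref{kin} now gives (b) and the first inequality in (a). Together with Lemma~\ref{est}, it bounds the formation error in (a) by $2\delta\le\eps$.

After round $n+2$, the steps of agent $i$ have length at most $3\delta$, lie on a fixed sphere, and have durations bounded away from zero. The first two derivatives of $\hat x$ are bounded as well. So $\dot x_{id}$, $\ddot x_{id}$ and $x_{i2}$ are bounded on $[0,\infty)$, and (d) follows from \eqref{ub}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
For sufficiency, fix $\eps>0$ and replace $R_i$ by $R_i+i\eps/(2n)$. If the original radii are pairwise at least $d$ apart, all agents become solitary. In the other cases, all new radii exceed $d\sqrt{2(n+m)}$. In every case they exceed $d\csc(\pi/m)$. So \eqref{cond} holds, and Theorem~\ref{main} with accuracy $\eps/2$ gives \eqref{goal} for the original radii.

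The necessity of $\min_iR_i\ge d\csc(\pi/m)$ is Theorem~\ref{lower}. It also gives $R\ge d\sqrt n/4$ when $n=1$.

Let $n\ge2$, and let a common radius $R$ be sustainable. Letting $\eps\to0$ and using compactness, we obtain $n$ points of $\Sigma(R)$ that are pairwise at least $d$ apart. The open geodesic discs of angular radius $\psi:=\arcsin(d/(2R))$ around them are disjoint. Therefore
\[
2\ge n(1-\cos\psi)\ge\frac n2\sin^2\psi=\frac{nd^2}{8R^2},
\]
that is, $R\ge d\sqrt n/4$.

Finally, put $\Lambda:=\max\{\csc(\pi/m),\sqrt n/4\}\ge1$. Then $n\le16\Lambda^2$ and $m\le\pi\csc(\pi/m)\le\pi\Lambda^2$. Hence $2(n+m)\le(32+2\pi)\Lambda^2<49\Lambda^2$.\hfill$\square$

\end{document}
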